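# A short proof of the Römisch–Schultz theorem on distribution sensitivity

Claude

*Autonomous unpublished manuscript*

Römisch and Schultz proved that a bounded complete local minimizing set of a chance constrained program persists under perturbations of the distribution that are small in a suitable variational distance. The local solution sets are upper semicontinuous, and the local optimal values obey a Lipschitz estimate at the original distribution. The assumptions are a closed constraint multifunction, an objective that is Lipschitzian on bounded sets, and pseudo-Lipschitzian dependence of the feasible set on the probability level at the minimizers. We prove this theorem in full from Fatou's lemma and one convergent subsequence, without any perturbation theorem. We also give direct proofs of their stability theorems for recourse models, one of which needs a small correction.

*AMS Subject Classifications:* 90C15, 90C31.

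*Key words:* Stochastic programming, quantitative stability, chance constraint, recourse, probability metric.

## 1. Introduction

This paper gives short proofs of the stability theorems of Römisch and Schultz [12]. These theorems describe how the optimal values and solutions of

$$\min\Big\{\int_Z f(z,x)\,\mu(dz):\ x\in\mathbb R^m,\ \mu(\{z\in Z: x\in X(z)\})\ge p_0\Big\}\tag{1.1}$$

react when $\mu$ is replaced by a nearby member $\nu$ of $\mathcal P(Z)$, the set of Borel probability measures on $Z\subset\mathbb R^s$. In chance constrained models only the constraint depends on the measure, and in recourse models only the objective does. The respective distances are

$$\alpha_{\mathcal B}(\mu,\nu):=\sup_{B\in\mathcal B}|\mu(B)-\nu(B)|,\qquad \beta(\mu,\nu):=\sup_{\|g\|_{\rm BL}\le1}\Big|\int_Z g\,d(\mu-\nu)\Big|.\tag{1.2}$$

Here $\mathcal B$ is a class of Borel sets, and $\|g\|_{\rm BL}$ is the sum of $\sup|g|$ and the least Lipschitz constant of $g$.

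Our principal subject is Theorem 5.4 of [12], on chance constraints, which is the one statement called a main result there. Its original proof has three parts. The multifunction that assigns the feasible set to a measure is shown to be closed. A Lipschitz property of this multifunction is derived from the hypothesis on the probability level. Both facts are then passed to a theorem of Klatte [7], quoted without proof.

The result was extended by Römisch and Schultz [13], Henrion and Römisch [4, 5], and Rachev and Römisch [9]; see the survey [11]. The proofs known to us again establish continuity properties of the feasible set as a function of the measure and then appeal to general perturbation results. The recent work of Tian and Royset [18] needs less regularity, but it treats relaxations of the perturbed problem.

The proof below does without that intermediate stage. We follow a sequence of perturbed minimizers to a cluster point, which solves the original problem, and apply the hypothesis at that point. Localization, upper semicontinuity and the Lipschitz estimate all come from this one subsequence.

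The simplification lies in this arrangement, and the ingredients are familiar. Trading a change of measure for a change of level occurs inside the proofs of Propositions 5.1 and 5.3 of [12], and is common in distributionally robust optimization (cf. [3]). Cluster point arguments for upper semicontinuity are classical [2, 10], as is the use of Fatou's lemma. Comparing optimal values through nearby feasible points is the usual device of parametric optimization [7, 8].

For completeness we also treat the recourse theorems of [12], namely Theorems 3.3, 4.3, 4.4 and 4.8. For optimal values we prove by truncation the required case of an estimate of Römisch and Wakolbinger [16]. For solutions we use Shapiro's idea [17] of estimating increments of the objective. Under the structural and density assumptions of [12], this improves their exponent $(1-1/p)/2$ to $1/2$ for linear recourse and to $1$ for quadratic recourse, with only finite first moments. In the quadratic case the second-stage box must have nonempty interior; Theorem 4.8 of [12] is false without this condition. Related estimates in other distances appear in [14, 15, 17].

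Section 2 fixes terminology. Section 3 contains the complete proof of the main theorem (Theorem 3.1). Sections 4 and 5, which are independent of it, deal with optimal values and solutions of recourse problems.

## 2. Some notions from parametric programming

Finite-dimensional spaces carry the Euclidean norm, $B_m$ is the closed unit ball of $\mathbb R^m$, and $d_H$ is the Hausdorff distance. A multifunction $\psi$ with values in $\mathbb R^m$ is *upper semicontinuous* (u.s.c.) at $\mu$ if every open set containing $\psi(\mu)$ contains $\psi(\nu)$ for all $\nu$ close enough to $\mu$.

**Definition 2.1** (cf. [10]). Let $V\subset\mathbb R^m$ be open. The minimizers of $f$ on $M\cap\operatorname{cl}V$ form a *complete local minimizing set* (CLM set) for $f$ on $M$ with respect to $V$ if there is at least one and all of them lie in $V$.

**Definition 2.2** (cf. [1]). A multifunction $\Gamma$ from $\mathbb R$ to $\mathbb R^m$ is *pseudo-Lipschitzian* at $(x_0,p_0)$, where $x_0\in\Gamma(p_0)$, if for some neighbourhood $N$ of $x_0$ and some $L\ge0$,

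$$\Gamma(p_1)\cap N\subset\Gamma(p_2)+L|p_1-p_2|B_m\quad\text{for all }p_1,p_2\text{ near }p_0.\tag{2.1}$$

The next two facts are used only for recourse models.

**Theorem 2.3** (Hoffman [6]). *For every matrix $M$ there is $\kappa>0$ such that*
$$d_H(\{v:Mv\le e\},\{v:Mv\le e'\})\le\kappa\|e-e'\|$$
*whenever both sets are nonempty.* □

Equations are covered by writing them as pairs of inequalities.

**Lemma 2.4.** *Let $C\subset\mathbb R^m$ be closed and convex, $G:\mathbb R^m\to\mathbb R$ convex, $U$ bounded and open, and $x_0\in C\cap U$. If $G>G(x_0)$ on $C\cap\partial U$, then $G$ attains its minimum on $C$, and only at points of $U$.*

**Proof.** The closed convex set $\{x\in C:G(x)\le G(x_0)\}$ meets $U$ and misses $\partial U$. It therefore lies in $U$ and is compact. □

## 3. Stability of chance constrained programs

Let $X$ be a multifunction from $\mathbb R^s$ to $\mathbb R^m$ with closed graph. For $\nu\in\mathcal P(\mathbb R^s)$ and $p\in\mathbb R$ put

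$$X^-(x):=\{z:x\in X(z)\},\qquad C_p(\nu):=\{x:\nu(X^-(x))\ge p\}.$$

The problem is to minimize $f$ on $C_{p_0}(\nu)$. We write $\varphi_V(\nu)$ for the infimum of $f$ on $C_{p_0}(\nu)\cap\operatorname{cl}V$ and $\psi_V(\nu)$ for the set of points where it is attained. Let $\alpha:=\alpha_{\mathcal B}$, where $\mathcal B$ is any class of Borel sets containing all the closed sets $X^-(x)$.

Two observations are needed. First, if $x_n\to x$, then a point lying in infinitely many $X^-(x_n)$ lies in $X^-(x)$, because the graph is closed. Fatou's lemma gives

$$\limsup_n\nu(X^-(x_n))\le\nu(X^-(x)).\tag{3.1}$$

In particular, every $C_p(\nu)$ is closed. Second, the definition of $\alpha$ gives

$$C_{p_0+\delta}(\mu)\subset C_{p_0}(\nu)\subset C_{p_0-\delta}(\mu)\qquad\text{for }\delta=\alpha(\mu,\nu).\tag{3.2}$$

**Theorem 3.1** [12, Theorem 5.4]. *Let $X$ and $\alpha$ be as above, let $f:\mathbb R^m\to\mathbb R$ be Lipschitzian on bounded sets, and fix $\mu\in\mathcal P(\mathbb R^s)$ and $p_0\in(0,1)$. Let $V$ be a bounded open set for which $\psi_V(\mu)$ is a CLM set. Assume that $p\mapsto C_p(\mu)$ is pseudo-Lipschitzian at $(x,p_0)$ for every $x\in\psi_V(\mu)$. Then:*

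(a) *$\psi_V$ is u.s.c. at $\mu$ with respect to $\alpha$.*

(b) *There are $L,\delta>0$ such that, whenever $\alpha(\mu,\nu)<\delta$, the set $\psi_V(\nu)$ is a CLM set for $f$ on $C_{p_0}(\nu)$ and*
$$|\varphi_V(\nu)-\varphi_V(\mu)|\le L\,\alpha(\mu,\nu).$$

**Proof.** Let $U\supset\psi_V(\mu)$ be open. We claim that for some $n\in\mathbb N$, every $\nu$ with $\alpha(\mu,\nu)<1/n$ satisfies

$$\emptyset\ne\psi_V(\nu)\subset U\quad\text{and}\quad|\varphi_V(\nu)-\varphi_V(\mu)|\le n\,\alpha(\mu,\nu).\tag{3.3}$$

This yields (a), and with $U=V$ it yields (b). Suppose instead that for each $n$, (3.3) fails for some $\nu_n$ with $\delta_n:=\alpha(\mu,\nu_n)<1/n$. Below, $n$ is large and the constants in $O(\cdot)$ do not depend on $n$.

Fix $x_0\in\psi_V(\mu)\subset V$. By (2.1) at $x_0$, there are $y_n\in C_{p_0+\delta_n}(\mu)$ with $\|y_n-x_0\|=O(\delta_n)$. By (3.2), $y_n$ belongs to the compact set $C_{p_0}(\nu_n)\cap\operatorname{cl}V$, so $\psi_V(\nu_n)\neq\emptyset$. Choose $x_n\in\psi_V(\nu_n)$, outside $U$ if possible. Then

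$$f(x_n)\le f(y_n)\le\varphi_V(\mu)+O(\delta_n).\tag{3.4}$$

Restrict $n$ to a subsequence along which $x_n\to\bar x\in\operatorname{cl}V$. By (3.2), $x_n\in C_{p_0-\delta_n}(\mu)$. Hence $\bar x\in C_{p_0}(\mu)$ by (3.1), and (3.4) shows that $\bar x\in\psi_V(\mu)\subset U\cap V$.

We may therefore apply (2.1) at $\bar x$. It provides $w_n\in C_{p_0}(\mu)$ with $\|w_n-x_n\|=O(\delta_n)$. Since $w_n\to\bar x\in V$,

$$\varphi_V(\mu)\le f(w_n)\le f(x_n)+O(\delta_n).\tag{3.5}$$

As $f(x_n)=\varphi_V(\nu_n)$, (3.4) and (3.5) give $|\varphi_V(\nu_n)-\varphi_V(\mu)|\le n\delta_n$ for large $n$ in the subsequence. Also $x_n\in U$ eventually, which by the choice of $x_n$ means $\psi_V(\nu_n)\subset U$. So $\nu_n$ satisfies (3.3), a contradiction. □

**Remark 3.2.** The passage to the limit involves only the fixed measure $\mu$, so closedness of $\nu\mapsto C_{p_0}(\nu)$ is not needed. Inclusion (2.1) is applied just twice, at $x_0$ and at $\bar x$. It is never transferred to the space of measures, and its constants are never made uniform over $\psi_V(\mu)$.

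**Remark 3.3.** The proof uses (2.1) only for $p_1\le p_2=p_0$ at every minimizer, and for $p_0=p_1\le p_2$ at a single minimizer. These are the calmness and Lipschitz lower semicontinuity conditions known from general parametric optimization [8, 19]. The next example shows that they are strictly weaker than the hypothesis of Theorem 3.1.

**Example 3.4.** Let $\mu$ be uniform on $[0,1]$, and take $p_0=\frac12$, $f(x)=x(x-2)$, $V=(-1,3)$ and
$$X(z)=\{x\in\mathbb R:\tfrac12+\max(-|x|,x-2)\ge z\}.$$
Then $\psi_V(\mu)=\{0,2\}$, and for $0<\delta<\frac12$,
$$C_{p_0-\delta}(\mu)=[-\delta,\delta]\cup[2-\delta,\infty),\qquad C_{p_0+\delta}(\mu)=[2+\delta,\infty).$$
The pseudo-Lipschitz property fails at $(0,p_0)$. The conditions of Remark 3.3 hold with $x_0=2$, so (a) and (b) remain true.

## 4. Optimal values of recourse problems

Let $C\subset\mathbb R^m$ be a nonempty convex polyhedron and $c\in\mathbb R^m$. For $i=1,2$ we minimize over $x\in C$ the function

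$$F_i(x,\nu):=c^Tx+\int_{Z_i}f_i(z,x)\,\nu(dz),$$

and denote the optimal value and the solution set by $\varphi_i(\nu)$ and $\psi_i(\nu)$. The integrands are

$$f_1(z,x):=\min\{q^Tv:Wv=a-Tx,\ v\ge0\},\qquad z=(q,a,T),$$

$$f_2(z,x):=\max\{-\tfrac12v^THv+(a-Tx)^Tv:Av\le b,\ v\ge0\},\qquad z=(b,a,T).$$

For $i=1$, the fixed matrix $W$ maps the nonnegative orthant onto $\mathbb R^r$, and $Z_1$ consists of all $z$ for which $W^Ty\le q$ is solvable. For $i=2$, the matrices $A$ and $H$ are fixed, $H$ is symmetric and positive definite, and $Z_2$ consists of all $z$ for which $Av\le b$, $v\ge0$ is solvable. Both $Z_i$ are cones containing $0$. For $p>1$ and $K>0$ let

$$\mathcal P(Z_i;p,K):=\Big\{\nu\in\mathcal P(Z_i):\int\|z\|^{2p}\,\nu(dz)\le K\Big\}.$$

**Proposition 4.1.** *Let $i\in\{1,2\}$. For $\nu\in\mathcal P(Z_i;p,K)$, the function $F_i(\cdot,\nu)$ is finite and convex. For each bounded $B\subset\mathbb R^m$ there is $L>0$ such that*
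$$|F_i(x,\mu)-F_i(x,\nu)|\le L\,\beta(\mu,\nu)^{1-1/p}$$
*for all $x\in B$ and $\mu,\nu\in\mathcal P(Z_i;p,K)$.*

**Proof.** Up to sign, both integrands have the form
$$Q(w):=\min\{\tfrac12v^THv+u^Tv:v\in P(t)\},\qquad w=(u,t).$$
For $f_1$ take $H=0$, $P(t)=\{v\ge0:Wv=t\}$ and $w=(q,a-Tx)$. For $-f_2$ take $P(t)=\{v\ge0:Av\le t\}$ and $w=(Tx-a,b)$. We consider only those $w$ that arise from some $z\in Z_i$. Let $\kappa$ be a constant from Theorem 2.3 for the polyhedra $P(t)$.

The minimum is attained at some $v$ with $\|v\|\le k\|w\|$, where $k$ is independent of $w$. For $i=1$, take an optimal basic solution and recall that there are finitely many bases. For $i=2$, the fact that $0\in P(0)$ yields a point of $P(t)$ of norm at most $\kappa\|t\|$. Comparing the minimizer $v$ with this point gives
$$\tfrac12\lambda_{\min}(H)\|v\|^2-\|w\|\|v\|\le(\tfrac12\|H\|\kappa^2+\kappa)\|w\|^2,$$
which implies the bound.

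Given a second parameter $w'=(u',t')$, choose $v'\in P(t')$ with $\|v'-v\|\le\kappa\|t'-t\|$. Then, with a constant $k'$,
$$Q(w')-Q(w)\le\big(\tfrac12H(v+v')+u'\big)^T(v'-v)+(u'-u)^Tv\le k'\max(\|w\|,\|w'\|)\|w'-w\|.$$
The roles of $w$ and $w'$ can be exchanged, and $z\mapsto w$ is linear with norm bounded uniformly in $x\in B$. So there is $M$ such that, for every $x\in B$, the function $h:=f_i(\cdot,x)$ satisfies

$$h(0)=0,\qquad|h(z)-h(z')|\le M\max(\|z\|,\|z'\|)\|z-z'\|.\tag{4.1}$$

Hence $F_i(\cdot,\nu)$ is finite. It is convex because $f_1(z,\cdot)$ is the value of a linear program with affine right-hand side, and $f_2(z,\cdot)$ is a maximum of affine functions.

Let $\pi$ be the projection onto the ball of radius $R\ge1$ about $0$. It is nonexpansive and maps the cone $Z_i$ into itself. By (4.1),
$$\|h\circ\pi\|_{\rm BL}\le2MR^2,\qquad|h(z)-h(\pi z)|\le M\|z\|^2\,\mathbf 1_{\{\|z\|>R\}}\le MR^{2-2p}\|z\|^{2p}.$$
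With $\beta:=\beta(\mu,\nu)\le2$, it follows that
$$\Big|\int h\,d(\mu-\nu)\Big|\le2MR^2\beta+2MKR^{2-2p}.$$
Take $R=(2/\beta)^{1/(2p)}$, or let $R\to\infty$ if $\beta=0$. This proves the estimate with $L=2M(2+K)$. □

**Theorem 4.2** [12, Theorem 3.3]. *Let $i\in\{1,2\}$ and $\mu\in\mathcal P(Z_i;p,K)$, and let $\psi_i(\mu)$ be nonempty and bounded. Then $\psi_i$ is u.s.c. at $\mu$ on $(\mathcal P(Z_i;p,K),\beta)$. Moreover, there are $L,\delta>0$ such that every $\nu\in\mathcal P(Z_i;p,K)$ with $\beta(\mu,\nu)<\delta$ satisfies*
$$\psi_i(\nu)\ne\emptyset,\qquad|\varphi_i(\nu)-\varphi_i(\mu)|\le L\,\beta(\mu,\nu)^{1-1/p}.$$

**Proof.** Let $U_\varepsilon$ be the open $\varepsilon$-neighbourhood of $\psi_i(\mu)$, where $0<\varepsilon\le1$. Take $L$ from Proposition 4.1 with $B=\operatorname{cl}U_1$. On the compact set $C\cap\partial U_\varepsilon$ we have $F_i(\cdot,\mu)\ge\varphi_i(\mu)+\eta$ for some $\eta>0$.

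If $2L\beta(\mu,\nu)^{1-1/p}<\eta$, then Lemma 2.4 applies to $F_i(\cdot,\nu)$ and any $x_0\in\psi_i(\mu)$. It gives $\emptyset\ne\psi_i(\nu)\subset U_\varepsilon$, which proves upper semicontinuity because $\psi_i(\mu)$ is compact. Both optimal values are then minima over $C\cap B$, so they differ by at most $L\beta(\mu,\nu)^{1-1/p}$. □

## 5. Solutions of recourse problems

Let $C\subset\mathbb R^m$ be a nonempty convex polyhedron, $T$ a fixed $r\times m$ matrix and $\tilde c\in\mathbb R^r$. We now let $\psi(\nu)$ denote the solution set of

$$\min\{\Phi(Tx,\nu):x\in C\},\qquad\Phi(y,\nu):=\tilde c^Ty+\int_{\mathbb R^r}g(z-y)\,\nu(dz).\tag{5.1}$$

Two recourse functions are considered, with vector inequalities read componentwise.

- **(L)** $g(t)=\min\{q^Tv:[D,-D]v=t,\ v\ge0\}$, where $D$ is nonsingular, $q=(q^+,q^-)$ and $q^++q^->0$.
- **(Q)** $g(t)=\max\{t^Tv-\frac12\sum_id_iv_i^2:a\le v\le b\}$, where all $d_i>0$ and $a<b$. Here we put $D:=I$.

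In both cases $g(t)=\sum_ig_i((D^{-1}t)_i)$. In case (L), $g_i(s)=\max(q_i^+s,-q_i^-s)$. In case (Q), $g_i$ is differentiable with $g_i'(s)=\max(a_i,\min(b_i,s/d_i))$. Thus $g$ is convex and Lipschitzian, and in case (Q) $\nabla g$ is Lipschitzian too. In particular, $\Phi(\cdot,\nu)$ is finite and convex whenever $\nu$ has a finite first moment.

**Theorem 5.1.** *Let $\mu\in\mathcal P(\mathbb R^r)$ have a finite first moment. Assume that, for each $i$, the distribution $\tilde\mu_i$ of $(D^{-1}z)_i$ under $\mu$ has a density $\theta_i$ that is continuous and positive on $\operatorname{int}\operatorname{supp}\tilde\mu_i$. Let $\bar x\in\psi(\mu)$ and $\bar y:=T\bar x$. Assume that $\operatorname{int}\operatorname{supp}\mu$ contains $\bar y$ in case* (L)*, and the box $\prod_i[\bar y_i+d_ia_i,\ \bar y_i+d_ib_i]$ in case* (Q)*.*

*Then $\psi(\mu)=\{x\in C:Tx=\bar y\}$. Moreover, there are $L,\delta>0$ such that every $\nu$ with finite first moment and $\beta(\mu,\nu)<\delta$ satisfies*
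$$\psi(\nu)\ne\emptyset,\qquad d_H(\psi(\nu),\psi(\mu))\le L\,\beta(\mu,\nu)^{1/j},$$
*where $j=2$ in case* (L) *and $j=1$ in case* (Q)*.*

**Proof.** We have $\Phi(y,\mu)=\tilde c^Ty+\sum_iG_i((D^{-1}y)_i)$, where $G_i(u):=\int g_i(s-u)\theta_i(s)\,ds$. By dominated convergence, $G_i'(u)=-\int g_i'(s-u)\theta_i(s)\,ds$. The map $z\mapsto(D^{-1}z)_i$ is continuous and open, so it sends $\operatorname{int}\operatorname{supp}\mu$ into $\operatorname{int}\operatorname{supp}\tilde\mu_i$. For $u$ near $(D^{-1}\bar y)_i$ we obtain, in cases (L) and (Q) respectively,
$$G_i''(u)=(q_i^++q_i^-)\theta_i(u),\qquad G_i''(u)=\frac1{d_i}\int_{u+d_ia_i}^{u+d_ib_i}\theta_i(s)\,ds.$$
These functions are continuous and positive there. Hence $\Phi(\cdot,\mu)$ has a continuous, positive definite Hessian near $\bar y$. Since $\bar y$ minimizes $\Phi(\cdot,\mu)$ on the polyhedron $T(C)$, Taylor's formula gives $\gamma>0$ and $\rho_0\in(0,1]$ such that

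$$\Phi(y,\mu)-\Phi(\bar y,\mu)\ge\gamma\rho^2\qquad\text{for }y\in T(C),\ \rho:=\|y-\bar y\|\le\rho_0.\tag{5.2}$$

For such $y$, consider the increment $k_y(z):=g(z-y)-g(z-\bar y)$. Let $\ell>0$ be a Lipschitz constant of $g$, and in case (Q) also of $\nabla g$. Then $|k_y|\le\ell\rho$, and $k_y$ has Lipschitz constant at most $2\ell$ in case (L) and $\ell\rho$ in case (Q). In both cases $\|k_y\|_{\rm BL}\le3\ell\rho^{2-j}$ for $0<\rho\le\rho_0$. By (5.2),
$$\Phi(y,\nu)-\Phi(\bar y,\nu)\ge\gamma\rho^2-\Big|\int k_y\,d(\mu-\nu)\Big|\ge\rho^{2-j}\big(\gamma\rho^j-3\ell\beta(\mu,\nu)\big).$$

Put $\rho_*:=(3\ell\beta(\mu,\nu)/\gamma)^{1/j}$ and $\delta:=\gamma\rho_0^j/(3\ell)$. If $\beta(\mu,\nu)<\delta$, then $\rho_*<\rho_0$, and Lemma 2.4 applies to every open ball about $\bar y$ with radius in $(\rho_*,\rho_0]$. So the set $Y(\nu)$ of minimizers of $\Phi(\cdot,\nu)$ on $T(C)$ is nonempty and lies within distance $\rho_*$ of $\bar y$. In particular, $Y(\mu)=\{\bar y\}$.

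Finally, $\psi(\nu)$ is the union of the nonempty polyhedra $\{x\in C:Tx=y\}$ over $y\in Y(\nu)$. By Theorem 2.3, each of them is within Hausdorff distance $\kappa\rho_*$ of $\psi(\mu)$, with $\kappa$ depending only on $C$ and $T$. The same then holds for their union. □

**Remark 5.2.** For $\beta\le1$ and $p>1$ we have $\beta\le\beta^{1/2}\le\beta^{(1-1/p)/2}$. Hence Theorem 5.1 contains Theorem 4.4 of [12]. With $T=I$ it contains Theorem 4.3 and, for $a<b$, Theorem 4.8 of that paper. Example 4.6 of [12] shows that the exponent $\frac12$ in case (L) cannot be raised.

**Remark 5.3.** Theorem 4.8 of [12] is stated for $a\le b$, but it fails in that generality. Take $m=r=1$, $T=1$, $\tilde c=0$, $a=b=0$, $C=[0,1]$ and a standard normal $\mu$. All its hypotheses hold, yet the objective vanishes identically, so $\psi(\mu)=[0,1]$ is not a singleton.

## 6. Conclusions

The stability theorem of Römisch and Schultz for chance constrained programs follows from Fatou's lemma, the inclusions (3.2) and two applications of its own hypothesis (Theorem 3.1). The same argument works under one-sided regularity conditions (Remark 3.3). Like the original statement, it gives no explicit values for the constants.

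For recourse models, convexity and Hoffman's theorem take the place of the general perturbation theorems and of the structure theory of parametric quadratic programs (Theorem 4.2). For the separable models (L) and (Q), increments of the integrand are already bounded and Lipschitzian. This removes the moment-dependent loss in the exponent for solution sets (Theorem 5.1).
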